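# Estimating Structural Models by Neural Networks with Many Moments: Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural net estimator (NNE) learns the parameter of a structural model from the moments of $L$ simulated datasets. Wei and Jiang proved that it converges to the limited-information posterior mean and covariance, for a fixed list of moments and without a rate. We find the rate. Suppose that, at each value of a $k$-dimensional state, the likelihood depends on a few linear combinations of $d$ moments, and that these combinations have $s$ derivatives in the state. Then a shallow logistic net has squared error of order $(d/L)^{\alpha}$, up to logarithms, for every $\alpha<(4s+k)/(4s+2k)$. Neither the exponent nor the constant depends on $d$, and no estimator has a larger exponent uniformly in $d$. Redundant moments cost only the logarithm of their number. We also prove consistency without support or continuity conditions. For a class of exponential families, a one-pass gradient method attains the exact minimax rate $d/L$.

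## 1 Introduction

Many structural models are easy to simulate and hard to estimate. One response is to simulate datasets under many parameter values and train a neural net to recover each parameter from the moments of its dataset. Wei and Jiang (2025) call this the neural net estimator. Their Propositions 1–3 show that a shallow net converges to $\mathbb E(\theta|m)$ and $\mathrm{Cov}(\theta|m)$, or more generally to a Kullback–Leibler projection of the posterior. They conclude that, with enough simulations, extra moments do no harm.

This paper asks how many simulations are enough. Their search application uses 46 moments and about $10^4$ simulations. Generic regression theory gives squared error $L^{-2\beta/(2\beta+d)}$ for a target with $\beta$ derivatives, which calls for a budget exponential in the number $d$ of moments. We show that, for a broad class of structural models, the budget is linear in $d$ up to logarithms.

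The reason is that a posterior moment is a ratio of two integrals over a low-dimensional state. On a small piece of the state space, each integrand depends mainly on a few linear combinations of the moments, which a few hidden nodes can capture. The difficulty is that a shallow net cannot divide. Our main step is to show that division preserves the approximation rate, with constants free of $d$.

Section 2 defines the estimator and states three results: consistency, a rate, and a lower bound with the same exponent. Section 3 illustrates them with discrete choice and gives a rate of convergence to the full-information posterior. Section 4 treats exponential-family moments. Table 1 summarizes the results. As in the original theorem, the size $n$ of each dataset is fixed.

**Table 1: Summary of results**

| | Conditions | Squared error |
|---|---|---|
| Wei and Jiang | Fixed $d$, compact support, continuity | Tends to zero |
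| Proposition 1 | Arbitrary moments, $\log d=o(L/\log L)$ | Tends to zero |
| Proposition 2 | Index condition, $d_0$ relevant moments among $d$ | At most $C(d_0\log L\log(dL)/L)^\alpha$ for each $\alpha<\frac{4s+k}{4s+2k}$ |
| Proposition 3 | Same class, any estimator | No larger exponent is possible |
| Proposition 4 | Smooth exponential family | Minimax order exactly $d/L$ |

### 1.1 Literature

Creel (2017) proposed learning the limited-information posterior mean with a neural net. Rödder, Hentschel and Engelke (2025) prove consistency of neural estimators through a risk decomposition. Frazier et al. (2024) derive posterior concentration from an assumed learning rate. Li and Tang (2026) and Zhai et al. (2026) give finite-simulation bounds with learned low-dimensional summaries. Jiang, Wang and Yang (2026) prove efficiency of Deep Sets estimators. These papers study growing $n$, which we do not. We know of no earlier rate for NNE that is uniform in the number of moments and has a matching lower bound.

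A second literature obtains rates for neural regression by assuming that the target has a bounded Fourier-type norm. Barron (1993, 1994) obtains squared error $(d\log L/L)^{1/2}$. For spectral smoothness $\beta$, Ma and Yang (2026) obtain the minimax exponent $(d+2\beta)/(2d+2\beta)$, which tends to $1/2$ as $d$ grows. Our conditions are on the structural model, and our exponent stays above $1/2$ by a margin independent of $d$. Approximation of posterior expectations under Gaussian noise is studied by Herrmann, Schwab and Zech (2020) and by Diaz, Kairouz and Sankar (2021).

We borrow several tools. For squared loss and fixed $d$, consistency without regularity conditions is due to Lugosi and Zeger (1995), and Proposition 1 is a modest extension. Lemma 1 follows the complexity regularization of Barron (1991). The division step adapts Newman's (1975) proof of Wiener's $1/f$ theorem. Lemma 3 uses Maurey's sampling argument, as does Barron (1993). Proposition 4 is an instance of the plug-in property of Bickel and Ritov (2003), and its proof linearizes a gradient recursion as in Polyak and Juditsky (1992).

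## 2 Learning the posterior from many moments

### 2.1 Setup

A parameter $\theta$ is drawn from a prior on a compact set $\Theta\subset\mathbb R^p$. The structural model generates a dataset, which is summarized by $m\in\mathbb R^d$. The training set consists of $L\ge2$ independent copies $(\theta^{(\ell)},m^{(\ell)})$. A net $f$ takes values in a compact convex set $\Gamma$, and its training loss is

$$\widehat C(f)=L^{-1}\sum_{\ell=1}^L h\big(\theta^{(\ell)},f(m^{(\ell)})\big).$$

We use the three losses of Wei and Jiang.

- Loss $C_1$ has $h=|\theta-\mu|^2$, and $\Gamma$ is the convex hull of $\Theta$.
- Loss $C_2$ has $h=\log\det V+(\theta-\mu)'V^{-1}(\theta-\mu)$. Here $\mu$ lies in the same hull, and $V$ is full or diagonal with eigenvalues in $[\underline v,\overline v]\subset(0,\infty)$. As in their Proposition 2, the posterior covariance (or its diagonal) is assumed to obey such bounds.
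- Loss $C_3$ has $h=-\log\phi(\theta;\gamma)$ for a family of densities $\phi$. We assume that $h$ is bounded and is Lipschitz in $\gamma$, uniformly in $\theta$.

Let $\mathcal I$ be information about the dataset that includes $m$. Unless stated otherwise, it is $m$ itself. The target is

$$f^*=\operatorname*{argmin}_{\gamma\in\Gamma}\mathbb E[h(\theta,\gamma)|\mathcal I].$$

Under $C_1$ this is the posterior mean. Under $C_2$ it is the posterior mean together with the covariance matrix or its diagonal. Under $C_3$ we assume that the minimizer is almost surely unique. We write $|\cdot|$ for the Euclidean norm and $\|f-f^*\|^2$ for the mean of $|f(m)-f^*|^2$ over a fresh dataset.

### 2.2 The estimator

Let $\sigma$ be the logistic function and $W_L=\exp(\log^{3/2}L)$. For a width $u$ and a set of inputs $S\subset\{1,\dots,d\}$, let $\mathcal F(u,S)$ consist of the nets

$$f(m)=\Pi_\Gamma\Big(a_0+\sum_{j=1}^u a_j\,\sigma(b_j+w_j'm)\Big).$$

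Here $\Pi_\Gamma$ is projection onto $\Gamma$, and each $w_j$ vanishes outside $S$. All weights lie in $[-W_L,W_L]$, and the inputs are first clipped to that interval.

The estimator $\widehat f$ is a measurable minimizer, over $1\le u,|S|\le L$ and $f\in\mathcal F(u,S)$, of

$$\widehat C(f)+\mathrm{pen}(f),\qquad \mathrm{pen}(f)=u|S|\lambda_L,\qquad \lambda_L=\frac{\log L\,\log(dL)}{L}. \tag{1}$$

The hidden layer and the losses are those of Wei and Jiang. We add clipping, allow larger weights, and choose the size of the net by a penalty. Nothing in (1) depends on the smoothness of the model.

### 2.3 A condition on the structural model

A rate requires some structure. Let $\omega\in\Omega=[0,1]^k$ be a *state* such that $\theta$ and $m$ are independent given $\omega$. The state may be $\theta$ itself, or it may include market-level shocks. The estimator does not observe it.

Fix integers $k,r,s\ge1$ and constants $B\ge1$ and $B_0,B_1,\dots$. The $C^s$ norm of a function is the largest supremum of its entries and their continuous derivatives of order at most $s$.

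**Index condition.** The moments lie in a set $\mathcal M\subset[-B,B]^d$, and:

(i) Given $m\in\mathcal M$, the state has density proportional to $G(\omega,A(\omega)m)$. Here $A$ is a measurable $r\times d$ matrix function with entries in $[-B,B]$, and all but $d_0\ge1$ of its columns vanish identically.

(ii) For each $m\in\mathcal M$, the map $\omega\mapsto A(\omega)m$ has $C^s$ norm at most $B$. So do $\mathbb E(\theta|\omega)$ and $\mathbb E(\theta\theta'|\omega)$.

(iii) For $|a|\le s$ and all $b$, the derivative $\partial_\omega^a\partial_t^bG(\omega,t)$ is continuous and bounded by $B_{|b|}$ on $\Omega\times\mathbb R^r$. Also, $\int G(\omega,A(\omega)m)\,d\omega\ge1/B$ on $\mathcal M$.

Let $\mathcal P(d,d_0)$ be the class of joint laws satisfying this condition. Both $G$ and $A$ are unknown.

The condition says that only $r$ combinations of the moments matter at any one state. These combinations change with the state, as the optimal combinations in GMM change with the parameter. Together they may span $\mathbb R^d$, so no low-dimensional linear summary need be sufficient.

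### 2.4 Convergence results

All proofs are in the Appendix. The first result does not use the index condition.

**Proposition 1.** *Let $m_1,m_2,\dots$ be any finite or infinite list of real statistics, and let $\mathcal I$ be the information in the whole list. Give the net the first $d_L$ statistics, where $d_L$ tends to the length of the list and $\log d_L=o(L/\log L)$. Under $C_1$, $C_2$ or $C_3$, we have $\mathbb E\|\widehat f-f^*\|^2\to0$.* □

Thus the compact-support, continuity and interior-point conditions of the original results can be dropped. If the list determines the dataset, the limit is the corresponding feature of the full-information posterior.

The next proposition is our main result. Define

$$\alpha^*=\frac{4s+k}{4s+2k}.$$

**Proposition 2.** *Use $C_1$ or $C_2$, and fix $0<\alpha<\alpha^*$. For all $d$, $d_0$ and $L$, and every law in $\mathcal P(d,d_0)$,*

$$\mathbb E\|\widehat f-f^*\|^2\le C\left(\frac{d_0\log L\,\log(dL)}{L}\right)^{\alpha}. \tag{2}$$

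*The constant depends only on $\alpha$, $\Theta$, the loss, and $k,r,s,B,(B_j)$.*

*More generally, let $f^\circ$ be the vector of posterior moments of a law in $\mathcal P(d,d_0)$, viewed as a function on its set $\mathcal M$. For any model with $m\in\mathcal M$ and any $\mathcal I$, the bound holds with $C\|f^\circ-f^*\|^2$ added.* □

In words, squared error $\epsilon$ requires about $d_0\epsilon^{-1/\alpha}$ simulations at most, up to logarithms. This applies to both the point estimate and the reported covariance. The exponent $\alpha^*$ always exceeds $1/2$, and it tends to one as the model becomes smoother. The $d-d_0$ redundant moments enter only through $\log d$, although the researcher does not know which they are.

**Proposition 3.** *For each $k,r,s$, and $\Theta=[0,1]^p$, there are constants $B,(B_j)$ and $c>0$ with the following property. Whenever $4\le d_0\le\min(d,L)$, every estimator $\widetilde f$ computed from the training set satisfies*

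$$\sup_{\mathcal P(d,d_0)}\mathbb E\|\widetilde f-\mathbb E(\theta|m)\|^2\ge c\min\left\{\Big(\frac{d_0}{L}\Big)^{\alpha^*},\ \frac{d_0^2}{L}\right\}.$$

*The bound already holds over models with a uniform prior and posterior variances bounded away from zero.* □

The first term is the minimum whenever $L\le d_0^{3+4s/k}$, and in particular whenever $L\le d_0^3$. In that range the two propositions give the same exponent. Hence neither deeper nets nor any other method can satisfy (2) with $\alpha>\alpha^*$.

## 3 Illustration by discrete choice

### 3.1 Cell frequencies

Suppose $n$ consumers of given types choose independently given the state. Let $a=1,\dots,d_0$ index pairs of a type and an alternative. Let $\pi_a(\omega)$ be the corresponding choice probability and $m_a$ the sample frequency. If the state has density $g$, its posterior is proportional to

$$g(\omega)\exp\Big(n\sum_a m_a\log\frac{\pi_a(\omega)}{\pi_a(0)}\Big).$$

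Suppose that $g$, these log ratios, and the first two moments of $\theta$ given $\omega$ have bounded $C^s$ norms. Then the index condition holds with $r=1$ and $G(\omega,t)=g(\omega)e^t$, cut off smoothly outside the range of the index. The constants do not involve the number of types or alternatives. Adding bounded functions of the frequencies, or bounded independent noise, increases $d$ but not $d_0$.

### 3.2 The full-information posterior

The second part of Proposition 2 covers moments that are only approximately sufficient. Let $\theta$ be uniform on $[0,1]^p$, and let the log-likelihood be $\sum_{i=1}^n\psi(z_i;\theta)$, where $z_i$ collects the outcome and attributes of individual $i$. Take $m=n^{-1}\sum_i\varphi(z_i)$, and suppose

$$\sup_{z,\theta}|\psi(z;\theta)-\eta(\theta)'\varphi(z)|\le\delta_d.$$

Assume that the entries of $\eta$ and $\varphi$, and the $C^s$ norms of $\eta(\cdot)'\varphi(z)$, are bounded uniformly in $d$ and $z$.

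The density proportional to $\exp(n\eta(\theta)'m)$ satisfies the index condition with $k=p$. It is within a factor $e^{\pm2n\delta_d}$ of the full-information posterior. Taking $\mathcal I$ to be the whole dataset therefore gives

$$\mathbb E\|\widehat f-f^*\|^2\le C\big[\delta_d^2+(d\lambda_L)^\alpha\big].$$

For example, let $\psi$ be uniformly Lipschitz in $z\in[0,1]^e$ and uniformly $C^s$ in $\theta$. Histogram moments give $\delta_d\le Cd^{-1/e}$. Balancing the two terms yields squared error $L^{-2\alpha/(2+e\alpha)}$, up to logarithms. The exponent involves the dimension $e$ of one observation, although the dataset has dimension $ne$.

## 4 Application to exponential-family moments

The models behind Proposition 3 have a state that the training labels do not reveal. When the state is the parameter, the labels carry more information. We now give a setting in which training under $C_3$ with a growing family uses this information to reach the rate $d/L$. The moments may be unbounded, and no global minimization is assumed.

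Let $\theta$ be uniform on $\Theta=[0,1]^p$. For bounded $\zeta:\Theta\to\mathbb R^d$, let $\pi_\zeta(\theta|m)$ be the density proportional to $\exp(\zeta(\theta)'m)$. Fix an integer $s\ge3p/2$ and $B\ge5$. Let $\mathcal Q(d)$ consist of the models such that:

(i) The posterior is $\pi_\eta$ for some $\eta\in C^s$ with $|\partial^a\eta(\theta)|\le B$ for $|a|\le s$.

(ii) For all $\theta$ and all unit vectors $w$, we have $\mathbb E(e^{|w'm|/B}|\theta)\le2$ and $\mathbb E(w'm)^2\ge B^{-2}$.

An example, for large enough $B$, is $m=(1,x)$ with $x|\theta\sim\mathcal N(g(\theta),\Sigma)$. Here $g$ is an unknown function with bounded derivatives, and $\Sigma$ is unknown with eigenvalues bounded above and away from zero.

**Algorithm 1.**

1. Split $\Theta$ into $K=\lceil(L/d)^{1/(3p)}\rceil^p$ congruent cubes. Let $\mathcal V$ be the space of $\zeta$ with $\int\zeta=0$ that are polynomials of degree less than $s$ on each cube. Give it the $L^2(\Theta)$ inner product.
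2. Let $\mathcal C$ be the convex set of $\zeta$ with $\int\zeta=0$ and $|\zeta(\theta)-\zeta(\tilde\theta)|\le pB|\theta-\tilde\theta|_\infty+1/(8B)$ for all $\theta,\tilde\theta$.
3. Starting at $\zeta_0=0$, take $J=\lfloor\sqrt{L/2}\rfloor$ gradient steps of size $\tau$ in $\mathcal V$, projecting onto $\mathcal V\cap\mathcal C$ after each. Step $j$ uses the average of $-\log\pi_\zeta(\theta|m)$ over $\lfloor L/(2(J-j+1)^2)\rfloor$ fresh examples.
4. Report the mean and covariance of $\pi_{\zeta_J}(\cdot|m)$.

The batches use fewer than $L$ examples in total. The trained net is linear in $m$, and the nonlinearity comes from the last step. We take the projections and the integrals over $\Theta$ to be exact. They require no model simulations.

**Proposition 4.** *There are $\tau,c,C>0$, depending only on $p,s,B$, such that the following holds for all $L\ge d\ge2$. On $\mathcal Q(d)$, Algorithm 1 estimates the posterior mean and covariance with expected squared error at most $Cd/L$. Every estimator has expected squared error at least $cd/L$ for some model in $\mathcal Q(d)$.* □

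The algorithm fits about $Kd$ coefficients but pays for only $d$. Its leading error is spread evenly over all directions, and integration over $\theta$ averages most of it away.

## 5 Conclusion

NNE's tolerance of many moments holds at finite simulation budgets. Under the index condition, relevant moments have a linear cost, redundant moments have a logarithmic cost, and one hidden layer attains the best exponent.

Three questions remain open. First, our constants grow quickly with $B$, and hence with $n$, so the results do not give sharp budgets for large datasets. Second, we do not know the minimax rate over $\mathcal P(d,d_0)$ when $L$ exceeds $d_0^{3+4s/k}$. Third, the rates require a likelihood that is smooth in the state. We have not verified this for the sequential search model of Wei and Jiang. Note also that Propositions 1 and 2, like the original results, concern a global minimizer of the training criterion.

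## Appendix: Proofs

We begin with three lemmas. The first reduces estimation to approximation. The second expands posterior moments in short trigonometric sums. The third converts such expansions into nets. Constants $C$ and $c$ may change between lines and never depend on $d$, $d_0$ or $L$.

We use two published results.

- *Density* (Hornik 1991, Theorem 1). Nets with one hidden layer and a bounded nonconstant activation are dense in $L^2(\mu)$ for every finite measure $\mu$ on $\mathbb R^j$.
- *Assouad's lemma* (Tsybakov 2009, Theorem 2.12, with Pinsker's inequality). Let laws be indexed by $\tau\in\{\pm1\}^M$, with Kullback–Leibler divergence at most $1/2$ between indices that differ in one sign. Then every estimator satisfies $\max_\tau\mathbb E_\tau|\widehat\tau-\tau|^2\ge M/4$.

Write $\mathcal E(f)=\mathbb E[h(\theta,f(m))-h(\theta,f^*)]\ge0$.

**Lemma 1.** *Suppose $\|f-f^*\|^2\le\kappa\,\mathcal E(f)+\delta$ for all $\Gamma$-valued $f$, where $\kappa\ge1$. For $L$ above a threshold depending only on $\kappa$ and the loss,*

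$$\mathbb E\|\widehat f-f^*\|^2\le2\delta+C\kappa\inf_f\{\mathcal E(f)+\mathrm{pen}(f)\},$$

*where the infimum is over the nets allowed in (1).* □

**Proof of Lemma 1.** Put $X_f=h(\theta,f(m))-h(\theta,f^*)$, let $\overline X_f$ be its training average, and put $D_f=\|f-f^*\|^2$. Choose $c_0\ge1$ with $|X_f|\le c_0$ and $X_f^2\le c_0|f-f^*|^2$. Set $t=1/(2c_0\kappa)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$\log\mathbb Ee^{-tX_f}\le-t\,\mathcal E(f)+t^2c_0D_f\le-t(D_f/2-\delta)/\kappa .$$

Define $Z_f=(D_f/2-\delta)/\kappa-\overline X_f-\mathrm{pen}(f)$. By independence, $\mathbb Ee^{tLZ_f}\le e^{-tL\,\mathrm{pen}(f)}$.

Round every weight toward zero to a multiple of $(LW_L)^{-3}$. Because $u,|S|\le L$ and the inputs are clipped, this changes a net by at most $C/L$ everywhere. The number of rounded nets with width $u$ and $j$ inputs is at most $\exp\{Cuj(\log d+\log^{3/2}L)\}$. For these nets,

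$$tL\,\mathrm{pen}(f)=t\,uj\log L\,(\log d+\log L).$$

For large $L$, uniformly in $d$, the sum of $\mathbb Ee^{tLZ_f}$ over all rounded nets is therefore at most $\sum_{u,j\ge1}e^{-2uj}\le1$.

Let $\bar f$ be the rounding of $\widehat f$. Jensen's inequality gives $\mathbb EZ_{\bar f}\le0$, so $\mathbb EZ_{\widehat f}\le C/L$. For any fixed allowed net $f$, the definition of $\widehat f$ gives

$$\mathbb E\big[\overline X_{\widehat f}+\mathrm{pen}(\widehat f)\big]\le\mathcal E(f)+\mathrm{pen}(f).$$

Combine the last two bounds and use $1/L\le\mathrm{pen}(f)$. ∎

For the next two lemmas, assume the index condition and delete the coordinates of $m$ at which $A$ vanishes. Fix $q$ with $k/(k+2s)<q<1$.

An *atom* of size $b>0$ and cost $M\ge2$ is a sum $P(m)=\sum_ja_je^{\mathrm iw_j'm}$ with at most $M$ terms such that

$$\sum_j|a_j|\le M,\qquad |w_j|_\infty\le M,\qquad\sup_{\mathcal M}|w_j'm|\le M,\qquad\sup_{\mathcal M}|P|\le b .$$

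For a function $g$ on $\mathcal M$, let $[g]$ be the infimum of $\sum_iM_i^2b_i^q$ over all expansions $g=\sum_iP_i$ in atoms. When this sum is finite, the expansion converges absolutely and uniformly, because $q<1$.

A product of two atoms is an atom of size $bb'$ and cost $MM'$, since $M+M'\le MM'$. Hence

$$[g_1\pm g_2]\le[g_1]+[g_2],\qquad[g_1g_2]\le[g_1][g_2],\qquad\sup_{\mathcal M}|g|\le[g]^{1/q}. \tag{3}$$

**Lemma 2.** *Every entry $g$ of $\mathbb E(\theta|m)$ and $\mathrm{Cov}(\theta|m)$ satisfies $[g]\le C$.* □

**Proof of Lemma 2.** Write $t(\omega)=A(\omega)m$ and $D(m)=\int_\Omega G(\omega,t(\omega))\,d\omega$. Choose $\delta>0$ with $k+2\delta<q(k+2s)$.

*Step 1: one cube.* Let $Q=\omega_Q+2^{-l}[0,1]^k$ be a dyadic cube of level $l\ge0$. Let $p_1,p_2,\dots$ be an orthonormal basis of the polynomials of degree less than $s$ on $[0,1]^k$. Define

$$z_i=\int_{[0,1]^k}p_i(x)\,t(\omega_Q+2^{-l}x)\,dx,\qquad\bar t(\omega_Q+2^{-l}x)=\sum_iz_ip_i(x).$$

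Stack the $z_i$ into $z=Z_Qm\in\mathbb R^{n_0}$, where $n_0$ depends only on $k,r,s$. Since $\int|p_i|\le1$, the entries of $Z_Q$ and of $z$ are bounded by $B$.

The residual $e=t-\bar t$ is orthogonal on $Q$ to polynomials of degree less than $s$. The projection reproduces the Taylor polynomial of $t$ and is bounded in the supremum norm, so $|e|\le C2^{-ls}$. Therefore

$$G(\omega,\bar t)=G(\omega,t)-\nabla_tG(\omega,t)'e+O(2^{-2ls}).$$

The map $\omega\mapsto\nabla_tG(\omega,t(\omega))$ has bounded $C^s$ norm. On $Q$ it is thus within $C2^{-ls}$ of a polynomial of degree less than $s$. By orthogonality, the linear term integrates to $O(2^{-l(k+2s)})$. Hence

$$\int_QG(\omega,t(\omega))\,d\omega=2^{-lk}H_Q(z)+O(2^{-l(k+2s)}),$$

where

$$H_Q(z)=\int_{[0,1]^k} G\Big(\omega_Q+2^{-l}x,\ \sum_iz_ip_i(x)\Big)dx .$$

Each derivative of $H_Q$ is bounded uniformly in $Q$. Multiply $H_Q$ by a fixed smooth cutoff that equals one on $[-B,B]^{n_0}$ and is supported in $(-2B,2B)^{n_0}$. Expand the product in a Fourier series of period $4B$. The coefficient at frequency $\nu$ decays faster than every power of $|\nu|$, uniformly in $Q$. Keeping the frequencies with $|\nu|_\infty\le2^{l\delta/n_0}$ therefore leaves an error $O(2^{-2ls})$.

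As a function of $m$, the mode $\nu$ is $e^{\mathrm iw'm}$ with $w=\pi Z_Q'\nu/(2B)$. Both $|w|_\infty$ and $|w'm|$ are at most $\pi|\nu|_1/2$. We have obtained a real atom $P_Q$ of cost $C2^{l\delta}$ such that

$$\sup_{\mathcal M}\Big|\int_QG(\omega,t(\omega))\,d\omega-P_Q\Big|\le C2^{-l(k+2s)}. \tag{4}$$

*Step 2: the integrals.* Let $D_l$ be the sum of $P_Q$ over the cubes of level $l$. By (4), $D_l\to D$ uniformly.

Take a cube $Q$ of level $j$, with children $Q'$. By (4), $\sum_{Q'}P_{Q'}-P_Q$ is an atom of size $C2^{-j(k+2s)}$ and cost $C2^{j\delta}$. There are $2^{jk}$ such cubes. Telescoping gives

$$[D-D_l]\le C\sum_{j\ge l}2^{j(k+2\delta-q(k+2s))}. \tag{5}$$

The right side is finite and tends to zero with $l$. In particular, $[D]\le C$.

Steps 1 and 2 used only the derivative bounds on $G$. They therefore also give $[N]\le C$ for $N(m)=\int\chi(\omega)G(\omega,t(\omega))\,d\omega$, where $\chi$ is any entry of $\mathbb E(\theta|\omega)$ or $\mathbb E(\theta\theta'|\omega)$.

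*Step 3: division.* By (5), fix $l$ with $[D-D_l]\le\frac12(4B)^{-3}$. This $l$ depends only on the constants of the class and on $q$. By (3) and $D\ge1/B$, we have $D_l\ge1/(2B)$ and $|D-D_l|<D_l$ on $\mathcal M$. Hence

$$\frac1D=\sum_{j\ge0}(D_l-D)^j\,D_l^{-j-1}. \tag{6}$$

Stack the vectors $Z_Qm$ of level $l$ into $z\in\mathbb R^{n_1}$, with $n_1=n_02^{lk}$. Then $D_l=T(z)$, where $T$ is a real trigonometric polynomial whose degree and coefficients are bounded by constants.

Fix a smooth function $\Phi$ on $\mathbb R$, with bounded derivatives, such that $|\Phi|\le4B$ and $\Phi(x)=1/x$ for $x\ge1/(2B)$. On $\mathcal M$ we have $D_l^{-j}=\Phi(T(z))^j$. Fix an integer $a$ with $aq>n_1+2$.

For $j\ge1$, the derivatives of the periodic function $\Phi(T)^j$ up to order $a$ are bounded by $Cj^a(4B)^j$. Its Fourier coefficients are thus at most $R_j(1+|\nu|)^{-a}$, where $R_j=Cj^a(4B)^j\ge1$. Each mode is an atom of that size and of cost $CR_j(1+|\nu|)$. Summing over $\nu$ gives

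$$[D_l^{-j}]\le CR_j^3\sum_{\nu\in\mathbb Z^{n_1}}(1+|\nu|)^{2-aq}\le Cj^{3a}(4B)^{3j}.$$

The base $(4B)^3$ does not depend on $l$, so the choice of $l$ was not circular. By (3) and (6),

$$[1/D]\le C\sum_{j\ge0}(j+1)^{3a}2^{-j}\le C .$$

By conditional independence, each first or second posterior moment of $\theta$ has the form $N/D$. Each covariance is a second moment minus a product of first moments. The lemma follows from (3). ∎

**Lemma 3.** *Let $g$ be real with $[g]\le C$, let $0<\epsilon<1/2$, and let $m$ have any law on $\mathcal M$. There is an unclipped logistic net $\tilde g$ with $u$ hidden nodes and weights bounded by $C\epsilon^{-C}$ such that*

$$\|\tilde g-g\|^2+u\epsilon\le C\epsilon^{1-q/2}\log^2(1/\epsilon).\qquad\square$$

**Proof of Lemma 3.** Write $g=\sum P_i$ with $\sum M_i^2b_i^q\le C$. Discard the atoms with $b_i<\epsilon^{1/(1-q)}$. Their sizes add up to at most $\epsilon\sum b_i^q\le C\epsilon$, and finitely many atoms remain.

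Keep each remaining atom independently with probability $\pi_i=\min(1,b_i/\sqrt\epsilon)$, and divide it by $\pi_i$ if it is kept. The resulting sum is unbiased for the sum of the remaining atoms. At each $m$, its variance is at most

$$\sum_{\pi_i<1}b_i^2/\pi_i\le\sqrt\epsilon\sum_{b_i<\sqrt\epsilon}b_i\le C\epsilon^{1-q/2}.$$

Also $\pi_i\le(b_i/\sqrt\epsilon)^q$, so $\sum\pi_iM_i^2\le C\epsilon^{-q/2}$. Some outcome $g_1$ therefore satisfies

$$\|g_1-g\|^2+\epsilon\sum_{\text{kept}}M_i^2\le C\epsilon^{1-q/2}.$$

The coefficients of $g_1$ have total modulus at most $\sum_{\text{kept}}M_i/\pi_i\le C\epsilon^{-C}$.

It remains to replace exponentials by logistic nodes. The function $\varphi(x)=\sigma(x+1)-\sigma(x-1)$ is $O(e^{-|x|})$. Its Fourier transform is $\widehat\varphi(\xi)=2\pi\sin\xi/\sinh(\pi\xi)$, and $\widehat\varphi(1)\ne0$. For $T\ge1$, Poisson summation gives

$$\frac1T\sum_{j\in\mathbb Z}e^{\mathrm ij/T}\varphi(x-j/T)=\sum_{\nu\in\mathbb Z}\widehat\varphi(1+2\pi\nu T)\,e^{\mathrm i(1+2\pi\nu T)x}=\widehat\varphi(1)e^{\mathrm ix}+O(e^{-T}).$$

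For $|x|\le M$, the terms with $|j|/T>M+T$ contribute $O(e^{-T})$. Thus $CMT^2$ nodes approximate $e^{\mathrm ix}$ on $[-M,M]$ with error $O(e^{-T})$.

Apply this to every exponential in $g_1$, with $T$ a large multiple of $\log(1/\epsilon)$, and take real parts. The added error is at most $C\epsilon$. The number of nodes is at most $CT^2\sum_{\text{kept}}M_i^2$, and all weights are at most $C\epsilon^{-C}$. ∎

**Proof of Proposition 1.** Fix $\eta>0$. Let $Y$ be the infimum of the conditional excess loss over $\{\gamma\in\Gamma:|\gamma-f^*|\ge\eta\}$. The conditional loss is continuous on a compact set and has a unique minimizer, so $Y>0$ almost surely. Choose $t>0$ with $\Pr(Y<t)\le\eta^2$. If $\rho$ is the diameter of $\Gamma$, Markov's inequality gives

$$\|f-f^*\|^2\le\eta^2+\rho^2\big(\eta^2+\mathcal E(f)/t\big).$$

So Lemma 1 applies with $\delta=(1+\rho^2)\eta^2$ and a $\kappa$ that does not depend on $L$.

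By martingale convergence, $\mathbb E(f^*|m_1,\dots,m_j)\to f^*$ in $L^2$. By the density theorem, some fixed net with finitely many inputs is then as close to $f^*$ as we wish. Projection onto $\Gamma$ does not increase the distance. For large $L$ this net is allowed in (1). The effect of clipping its inputs vanishes by dominated convergence, and its penalty vanishes because $\lambda_L\to0$.

Since $\mathcal E(f)\le C\|f-f^*\|$, the infimum in Lemma 1 tends to zero. Thus $\limsup_L\mathbb E\|\widehat f-f^*\|^2\le2\delta$. Let $\eta\to0$. ∎

**Proof of Proposition 2.** We first show that

$$c\|f-f^*\|^2\le\mathcal E(f)\le C\|f-f^*\|^2. \tag{7}$$

Under $C_1$, $\mathcal E(f)=\|f-f^*\|^2$. Under $C_2$, with full or diagonal $V$, the conditional excess loss is

$$(\mu-\mu^*)'V^{-1}(\mu-\mu^*)+\sum_i(x_i-1-\log x_i),$$

where the $x_i$ are the eigenvalues of $V^{-1/2}V^*V^{-1/2}$. They lie in $[\underline v/\overline v,\overline v/\underline v]$, where $x-1-\log x$ is comparable to $(x-1)^2$. The sum $\sum(x_i-1)^2$ is comparable to the squared Frobenius norm of $V-V^*$. This proves (7), so Lemma 1 applies with $\delta=0$.

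Since $1-k/(2(k+2s))=\alpha^*$, we can choose $q$ with $1-q/2>\alpha$. Put $\epsilon=d_0\lambda_L$. If $\epsilon\ge1/2$ or $L$ is below a fixed threshold, the claim follows from boundedness of $\Gamma$. Otherwise $1/L\le\epsilon<1/2$ and $d_0\le L$.

Apply Lemmas 2 and 3 to each entry of $f^\circ$, and place the resulting nets side by side. The combined net uses $d_0$ inputs. For large $L$, it has at most $CL^{q/2}\log^2L\le L$ nodes and weights at most $CL^C\le W_L$. Input clipping has no effect because $B\le W_L$. Its projection $f$ onto $\Gamma$ is therefore allowed in (1). Since $f^*\in\Gamma$, (7) gives

$$\mathcal E(f)+\mathrm{pen}(f)\le C\|f^\circ-f^*\|^2+C\epsilon^{1-q/2}\log^2(1/\epsilon)\le C\|f^\circ-f^*\|^2+C\epsilon^\alpha .$$

Lemma 1 gives the general claim. Taking $f^\circ=f^*$ gives (2). ∎

**Proof of Proposition 3.** We construct a market with two consumers. It suffices to take $p=r=1$, since we can add independent uniform coordinates to $\theta$ and zero rows to $A$.

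*Ingredients.* Let $J\ge2$ be the largest power of two with $2J\le d_0$. Put

$$K=\min\big\{J-1,\ \lfloor(L/J)^{k/(2k+4s)}\rfloor\big\},\qquad\rho=\frac1{3\lceil K^{1/k}\rceil}.$$

Place $K$ cubes $\omega^j+\rho[0,1]^k$, with disjoint interiors, in the part of $\Omega$ where $\omega_1\le1/3$. Fix a nonzero smooth $\chi$ supported in $(0,1)^k$, with $\int\chi=0$ and $C^s$ norm at most $1/2$. For $a\in(0,1]$, let

$$\chi_j(\omega)=a\rho^s\chi\big((\omega-\omega^j)/\rho\big).$$

Let $\tilde\chi_j$ be its reflection under $\omega_1\mapsto1-\omega_1$. Since $\rho^{k+2s}\ge c\sqrt{J/L}$, we can choose $a$ so that

$$\beta:=\int\chi_j^2=c_1\sqrt{J/L}$$

for a constant $c_1\in(0,1/4]$. Fix a smooth $\vartheta$ that is odd under the reflection, has $|\vartheta|\le1/2$, and equals $1/2$ when $\omega_1\le1/3$.

On $\{1,\dots,J\}$, take $K$ distinct nonconstant Walsh functions $w_j$. They are $\pm1$-valued, have mean zero, and are orthonormal under the uniform law. For signs $\tau=(\tau_{ji})$, with $j\le K$ and $i\le J/2$, define $v_j(2i)=-v_j(2i-1)=\tau_{ji}$.

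*The model.* Draw $\theta$ uniformly from $[0,1]$. Draw $\omega$ from the density $1+(2\theta-1)\vartheta(\omega)$. Given $\omega$, the two consumers independently choose $y_1,y_2\in\{1,\dots,J\}$ with probabilities $(1+t_1)/J$ and $(1+t_2)/J$, where

$$t_1=\sum_j(\chi_j+\tilde\chi_j)(\omega)\,v_j(y_1),\qquad t_2=\sum_j(\chi_j-\tilde\chi_j)(\omega)\,w_j(y_2).$$

Let $m$ list the $2J$ choice indicators, padded with zeros.

The marginal law of $\omega$ is uniform. Its posterior is proportional to $\exp(A(\omega)m)$, where the nonzero entries of $A$ are the values of $\log(1+t_1)$ and $\log(1+t_2)$. The bumps have disjoint supports, so $t_1$ and $t_2$ have $C^s$ norm at most $1/2$. Also $\mathbb E(\theta|\omega)=1/2+\vartheta/6$ and $\mathbb E(\theta^2|\omega)=1/3+\vartheta/6$. Thus the index condition holds, with $G$ a smooth cutoff of $e^t$ and constants independent of $J$, $K$ and $\tau$.

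*The bound.* Every bump integrates to zero, and $\vartheta$ is constant on its support. Moreover, $t_1t_2=\sum_j(\chi_j^2-\tilde\chi_j^2)v_jw_j$. Integrating out $\omega$ shows that $(\theta,y_1,y_2)$ has density

$$1+(2\theta-1)g_\tau,\qquad g_\tau=\beta\sum_jv_j(y_1)w_j(y_2),$$

relative to the uniform law. Here $|g_\tau|=|\int\vartheta t_1t_2|\le1/8$. So $(y_1,y_2)$ is uniform for every $\tau$, and

$$\mathbb E(\theta|m)=\tfrac12+\tfrac16g_\tau,\qquad\mathrm{Var}(\theta|m)=\tfrac1{12}-\tfrac1{36}g_\tau^2 .$$

We can write $g_\tau=\sum\tau_{ji}e_{ji}$, where the $KJ/2$ functions $e_{ji}$ are orthogonal with squared norm $2\beta^2/J$. Changing one sign gives a chi-square divergence of at most $\frac87\cdot\frac13\cdot8\beta^2/J\le4\beta^2/J$ for one example. The Kullback–Leibler divergence between the training sets is therefore at most $4L\beta^2/J\le1/4$.

Project $6\widetilde f-3$ onto the $e_{ji}$ to obtain an estimator of $\tau$. By Bessel's inequality and Assouad's lemma, the worst-case risk is at least

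$$\frac1{36}\cdot\frac{2\beta^2}{J}\cdot\frac{KJ}{8}=\frac{c_1^2}{144}\cdot\frac{KJ}{L}.$$

Since $d_0/4<J\le d_0/2$, the definition of $K$ gives the claim. ∎

**Proof of Proposition 4.** We start with the upper bound. Put $N=L/d$. The outputs are bounded, so we may assume that $N$ is large. Then $N^{1/3}\le K\le2^pN^{1/3}$. Subtracting $\int\eta$ from $\eta$ leaves the posterior unchanged, so we may assume $\eta\in\mathcal C$.

Write $\|v\|_2$ and $\|v\|_\infty$ for the norms of $v:\Theta\to\mathbb R^d$, and put $\xi_v(\theta)=v(\theta)'m$. Condition (ii) implies $\mathbb E(|w'm|^a\,|\,\theta)\le C_a|w|^a$ for all $a\ge1$ and all vectors $w$.

*Step 1: moment bounds.* Fix $\zeta\in\mathcal C$ and a point $\theta$. Let $U\subset\Theta$ be a cube of side $1/(8pB^2)$ containing $\theta$. By Jensen's inequality, $\pi_\zeta(\theta|m)\le e^{w'm}/\mathrm{vol}(U)$, where $w$ is $\zeta(\theta)$ minus the average of $\zeta$ over $U$. Since $|w|\le1/(4B)$, we get $\mathbb E\,\pi_\zeta(\theta|m)^4\le C$. Hölder's and Minkowski's inequalities then give

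$$\mathbb E\int|\xi_v|^a\pi_\zeta\le C_a\int|v|^a,\qquad\mathbb E\Big(\int\xi_v^2\pi_\zeta\Big)^2\le C\|v\|_2^4. \tag{8}$$

*Step 2: curvature.* Let $Q(\zeta)=-\mathbb E\log\pi_\zeta(\theta|m)$ be the population loss. Its second and third directional derivatives are the expected second and third joint cumulants of the corresponding $\xi$'s under $\pi_\zeta$. We claim that, for $\zeta\in\mathcal C$ and bounded $v,v_1$ with integral zero,

$$c\|v\|_2^2\le Q''[v,v]\le C\|v\|_2^2,\qquad|Q'''[v,v,v_1]|\le C\|v\|_\infty\|v\|_2\|v_1\|_2 . \tag{9}$$

The upper bounds follow from (8) and Cauchy–Schwarz.

For the lower bound, $\int\pi_\zeta\log\pi_\zeta\ge0$ implies $-\log\pi_\zeta(\theta|m)\le\int\xi_\zeta\pi_\zeta-\xi_\zeta(\theta)$. Members of $\mathcal C$ are uniformly bounded, so the right side has bounded absolute mean. Hence $\Pr(\pi_\zeta(\theta|m)<e^{-t})\le C/t$ at each fixed $\theta$. For fixed $\theta,\tilde\theta$ and any vector $w$, Cauchy–Schwarz gives

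$$\mathbb E\big[(w'm)^2\pi_\zeta(\theta|m)\pi_\zeta(\tilde\theta|m)\big]\ge e^{-2t}\big(B^{-2}-Ct^{-1/2}\big)|w|^2\ge c|w|^2$$

for a large constant $t$. Take $w=v(\theta)-v(\tilde\theta)$ and integrate over both points. The left side becomes $2Q''[v,v]$ and the right side becomes $2c\|v\|_2^2$. This proves (9).

*Step 3: the reference point.* Let $\zeta^*$ be the orthogonal projection of $\eta$ onto $\mathcal V$. Taylor's theorem on each cube gives

$$\|\zeta^*-\eta\|_\infty\le CK^{-s/p}\le CN^{-1/2}.$$

On $\mathcal V$ we have $\|v\|_\infty\le C\sqrt K\|v\|_2$. Since $|\eta(\theta)-\eta(\tilde\theta)|\le pB|\theta-\tilde\theta|_\infty$, it follows that $\mathcal C$ contains every $\zeta\in\mathcal V$ with $\|\zeta-\zeta^*\|_2\le c/\sqrt K$.

From now on, gradients and Hessians are taken in $\mathcal V$. Since $Q'(\eta)=0$, (9) gives $\|\nabla Q(\zeta^*)\|_2\le CN^{-1/2}$.

*Step 4: the iterates.* For one example, the derivative of the loss in direction $v$ is $\int\xi_v\pi_\zeta-\xi_v(\theta)$. Its second moment is at most $C\|v\|_2^2$, by (8) and condition (ii). The gradient has norm at most $C\sqrt K|m|$, and $\mathbb E|m|^4\le Cd^2$.

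Let $e_j$ be the batch gradient at step $j$ minus $\nabla Q(\zeta_{j-1})$. The $e_j$ are martingale differences. With $i_j=J-j+1$, the batch has at least $L/(4i_j^2)$ examples. Thus, for fixed $v$,

$$\mathbb E\langle e_j,v\rangle^2\le Ci_j^2\|v\|_2^2/L,\qquad(\mathbb E\|e_j\|_2^4)^{1/4}\le Ci_j\sqrt{K/N}. \tag{10}$$

By (9), we can choose $\tau$ so that $I-\tau Q''$ has operator norm at most a constant $\rho\in(0,1)$ throughout $\mathcal V\cap\mathcal C$. Let $\delta_j=\zeta_j-\zeta^*$, and let $\tilde\delta_j$ be the same difference before projection. Then

$$\|\delta_j\|_2\le\|\tilde\delta_j\|_2\le\rho\|\delta_{j-1}\|_2+\tau\|e_j\|_2+CN^{-1/2}.$$

Iterating and using (10) gives

$$(\mathbb E\|\tilde\delta_j\|_2^4)^{1/4}\le C\rho^j+Ci_j\sqrt{K/N}. \tag{11}$$

The projection moves the iterate by at most $\|\tilde\delta_j\|_2$, and it acts only if $\|\tilde\delta_j\|_2>c/\sqrt K$. So it moves the iterate by at most $C\sqrt K\|\tilde\delta_j\|_2^2$. With $H=Q''(\zeta^*)$, Taylor's theorem and (9) give

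$$\delta_j=(I-\tau H)\delta_{j-1}-\tau e_j+r_j,\qquad\|r_j\|_2\le CN^{-1/2}+C\sqrt K\big(\|\delta_{j-1}\|_2^2+\|\tilde\delta_j\|_2^2\big).$$

Therefore $\delta_J=X+R$, where $X=-\tau\sum_j(I-\tau H)^{J-j}e_j$ and $R$ collects the other terms. By (10), (11) and $\sum_i i^2\rho^i<\infty$,

$$\mathbb E\langle X,v\rangle^2\le\frac{C\|v\|_2^2}{L},\qquad(\mathbb E\|R\|_2^2)^{1/2}\le C\Big(\sqrt K\rho^J+\frac1{\sqrt N}+\frac{K^{3/2}}N\Big)\le\frac C{\sqrt N}. \tag{12}$$

*Step 5: posterior moments.* Let $g(\theta)$ be a coordinate of $\theta$ or a product of two coordinates. Put $\mu_\zeta(m)=\int g\pi_\zeta$. Its first derivative in direction $v$ is the covariance of $g$ and $\xi_v$ under $\pi_\zeta$. Its second derivative is at most $\int\xi_v^2\pi_\zeta$ in absolute value. By (8), their $L^2$ norms over $m$ are at most $C\|v\|_2$ and $C\|v\|_2^2$.

It follows that $\|\mu_{\zeta^*}-\mu_\eta\|^2\le C/N$ and

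$$\big\|\mu_{\zeta_J}-\mu_{\zeta^*}-\langle U_m,\delta_J\rangle\big\|\le C\|\delta_J\|_2^2,\qquad U_m(\theta)=\big(g(\theta)-\mu_{\zeta^*}(m)\big)\pi_{\zeta^*}(\theta|m)\,m .$$

By (11), $\mathbb E\|\delta_J\|_2^4\le C/N$. By the first-derivative bound and (12), $\mathbb E\langle U_m,R\rangle^2\le C/N$. Finally, the fresh $m$ is independent of $X$, so (12) and Step 1 give

$$\mathbb E\langle U_m,X\rangle^2\le\frac CL\,\mathbb E\|U_m\|_2^2\le\frac CL\int\mathbb E\big[|m|^2\pi_{\zeta^*}(\theta|m)^2\big]d\theta\le\frac{Cd}L .$$

All first and second posterior moments therefore have risk at most $Cd/L$. The covariance is a Lipschitz function of these bounded moments, which proves the upper bound.

*Step 6: lower bound.* Put $\vartheta=\theta_1-1/2$. For $v\in\{\pm L^{-1/2}\}^{d-1}$, let $m=(1,x)$ with $x|\theta\sim\mathcal N(\vartheta v,I)$. Then $|v|\le1$ and $\eta=(-\vartheta^2|v|^2/2,\ \vartheta v)$, so condition (i) holds. Condition (ii) holds because $\mathbb Emm'\succeq I$ and $\mathbb Ee^{(3/2+|Z|)/5}<2$ for a standard normal $Z$.

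The posterior mean of $\theta_1$ is $F(v'x)$, where $F$ depends on $v$ only through $|v|$. The derivative $F'$ is the posterior variance, so it is positive and is at least $c$ on $[-1,1]$. Let $\mathbb E_0$ denote expectation under $x\sim\mathcal N(0,I)$. Gaussian integration by parts gives

$$\mathbb E_0[xF(v'x)]=\kappa v,\qquad\kappa=\mathbb E_0F'(v'x)\ge c,$$

with the same $\kappa$ for every sign pattern.

By Jensen's inequality, the marginal density of $x$ is at least $e^{-1/24}$ times the standard normal density. Let $\widetilde f$ be any estimator of the posterior mean of $\theta_1$, which we may clip to $[0,1]$. Bessel's inequality gives

$$\|\widetilde f-F(v'x)\|^2\ge e^{-1/24}\,\big|\mathbb E_0[x\widetilde f]-\kappa v\big|^2 .$$

Changing one sign of $v$ gives Kullback–Leibler divergence $2\,\mathbb E\vartheta^2=1/6$ between training sets. By Assouad's lemma, the worst-case risk is at least $c(d-1)/L$. ∎
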